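# The sharp exponent of noise amplification in compressed imaging mass spectrometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the compressed sensing model of Bartels, Dülk, Trede, Alexandrov and Maaß, $m$ spatial masks are applied to a datacube with $n$ pixels and $c$ channels, whose spectra are sums of Gaussian peaks of width $\sigma$. For large $c$ the peak dictionary has a condition number of order $\xi=\exp(\pi^2\sigma^2/2)$. We determine how much of this factor is unavoidable. For nonnegative data with at most $k$ peaks per pixel and $s$ active pixels per channel, the least worst-case noise amplification over all masks and decoders is $\xi^{(1+o(1))(2s/m)^2}$, and Gaussian masks attain it. This holds as $\sigma,m\to\infty$ with $k$ fixed, provided that $\liminf m/s>2$, that $m/s$ and $\log(nc)$ are $\sigma^{o(1)}$, and that $c$ and $n/s$ grow faster than $\sigma^2$. We also construct data on which the $\ell_1$+TV program with Gaussian masks loses nearly the whole factor $\xi$, up to a power of $nc$. The example needs $k$ large compared with $\log(2m/s)$, $n\ge400m$, enough channels, and a TV weight at least as large as the $\ell_1$ weight. With one additional all-ones mask and $m\gtrsim ks\log^2(nc)$, the exponent drops to $O((ks\log^2(nc)/m)^2)$, up to a factor $(nc)^{O(k)}$.

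## 1. Introduction

### 1.1. Compressed imaging mass spectrometry

An imaging mass spectrometer records one spectrum for each pixel of a tissue section. Bartels et al. [1] suggested recording only $m$ linear combinations of these spectra. We store the peak intensities in $\Lambda\in\mathbb R_+^{n\times c}$, with pixels as rows and channels as columns, which is the transpose of the convention in [1]. The data are
$$Y=\Phi\Lambda\Psi+Z,\qquad \|Z\|_F\le\varepsilon. \tag{1.1}$$
The rows of $\Phi\in\mathbb R^{m\times n}$ are the masks, and $\Psi\in\mathbb R^{c\times c}$ consists of shifted Gaussians of width $\sigma$. With $W_j$ the image in channel $j$, the reconstruction in [1] is
$$\operatorname*{argmin}_{W\ge0}\ \alpha\|W\|_1+\beta\sum_{j=1}^c\|W_j\|_{TV}\quad\text{subject to}\quad\|Y-\Phi W\Psi\|_F\le\varepsilon. \tag{1.2}$$

### 1.2. Wide peaks

The robustness result [1, theorem 3.6] uses a restricted condition number of $\Psi$, which is then estimated by the ordinary one. The latter is of order
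$$\xi:=\exp(\pi^2\sigma^2/2)$$
for large $c$. Accordingly, the experiments in [1] use the narrow width $\sigma=0.75$. For $\sigma=3$ one already has $\xi>10^{19}$.

Sparse spectra do not suffer from this factor when they are measured one at a time. A mask, however, adds the peaks of many pixels, and the sum need not be sparse. We ask how much of the ill-conditioning is brought back by compression.

### 1.3. Compressed sensing with ill-conditioned dictionaries

The closest earlier work is that of Golbabaee, Arberet and Vandergheynst [2]. Their general theorem needs a restricted isometry of order proportional to the squared restricted condition number. They remove this dependence by multiplying the data by the inverse of the dictionary. In (1.1) this step can enlarge the noise by a factor of order $\xi$, however many masks are used.

Restricted isometry bounds for Kronecker products [3] use only the total sparsity. Dasarathy et al. [4] treat matrices with sparse rows and columns, as we do, but both of their factors are random. For a single spectrum with a bounded number of peaks, the noise amplification is polynomial in the super-resolution factor [5, 6, 7].

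Our exponent can be read as a density threshold in the sense of Landau [8]. For a fixed family of exponentials with values in an $m$-dimensional space, the necessary bandwidth is $1/m$ times the scalar one [9]. A factor two for unknown supports is familiar from blind sampling [10]. What we need is one choice of vectors that reaches this threshold for all sparsity patterns at once.

### 1.4. Contributions and paper organization

We consider nonnegative data with at most $k$ peaks per pixel and at most $s$ active pixels per channel. No separation of the peaks is assumed.

Section 2 fixes the notation. In section 3 we prove a lower bound for all masks and all decoders, and an upper bound for Gaussian masks with an exhaustive decoder. In the wide-peak regime of corollary 3.6, which has $k$ fixed, they match and give the amplification
$$\xi^{(1+o(1))(2s/m)^2}.$$
Thus doubling the number of masks takes the fourth root of the amplification, to leading order in the exponent.

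Section 4 concerns the program (1.2). For Gaussian masks, $\alpha\le\beta$ and the ranges of $k,n,c$ in theorem 4.1, it loses almost the full factor $\xi$. A single all-ones mask restores an exponent quadratic in $s/m$, up to factors of $k$ and $\log(nc)$. Section 5 lists what remains open.

## 2. Preliminaries

Throughout, $\sigma\ge1$ and $1\le k\le c$. We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, $\|\cdot\|_1$ for the entrywise $\ell_1$-norm, and $x^\pm$ for positive and negative parts. As in [1], $\|z\|_{TV}$ is the sum of $|z_i-z_{i'}|$ over adjacent pixels, so $\|z\|_{TV}\le4\|z\|_1$. The letter $C$ denotes absolute constants unless a dependence is indicated. A *Gaussian matrix* has independent standard normal entries.

Spectra are extended by zero to $\mathbb Z$. We put $\hat y(\omega)=\sum_jy(j)e^{-\mathrm ij\omega}$ and $d\mu=d\omega/2\pi$ on $[-\pi,\pi]$. For $0<w\le1$, let $P_w$ be the orthogonal projection of $\ell_2(\mathbb Z)$ onto the frequencies $|\omega|\le\pi w$. For a matrix $H$, both $HP_w$ and the convolution $H*v$ are taken row by row.

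We normalize the dictionary as $\Psi=(\psi(j-j'))_{j,j'=1}^c$ with $\psi(x)=(2\pi\sigma^2)^{-1/2}e^{-x^2/2\sigma^2}$. Poisson summation gives $\hat\psi(\omega)=\sum_{l}e^{-\sigma^2(\omega+2\pi l)^2/2}$, and therefore
$$\xi^{-w^2}\le\hat\psi(\pi w)\le3\xi^{-w^2},\qquad|w|\le1. \tag{2.1}$$
In particular, the condition number of $\Psi$ tends to a limit in $[\xi/3,3\xi]$ as $c\to\infty$. For $y\in\mathbb R^c$ we have $\langle y,\Psi y\rangle=\int\hat\psi|\hat y|^2d\mu\ge\xi^{-w^2}\|P_wy\|^2$. Summing over the rows of $\Phi H$ and applying the Cauchy–Schwarz inequality yields
$$\|\Phi HP_w\|_F^2\le\xi^{w^2}\,\|\Phi\|\,\|H\|_F\,\|\Phi H\Psi\|_F. \tag{2.2}$$

**Definition 2.1.** Let $\Sigma_{s,k}$ be the set of matrices in $\mathbb R_+^{n\times c}$ with at most $s$ nonzero entries per column and at most $k$ per row. The *noise amplification* of $\Phi\neq0$ is
$$A(\Phi)=\|\Phi\|\sup_{\Lambda\ne\Lambda'\in\Sigma_{s,k}}\frac{\|\Lambda-\Lambda'\|_F}{\|\Phi(\Lambda-\Lambda')\Psi\|_F}.$$

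This is the usual modulus of continuity [5, 7], made invariant under scaling of $\Phi$. If a decoder guarantees an error of at most $A'\varepsilon/\|\Phi\|$ on $\Sigma_{s,k}$ for all $\varepsilon$, then $A'\ge A(\Phi)$. To see this, give it the midpoint of $\Phi\Lambda\Psi$ and $\Phi\Lambda'\Psi$. Conversely, returning any element of $\Sigma_{s,k}$ that is consistent with (1.1) achieves $A'=2A(\Phi)$.

## 3. Optimal noise amplification

### 3.1. A lower bound for all masks

Counting dimensions produces a sparse matrix whose measurements have no low frequencies. To write it as a difference of two nonnegative elements of $\Sigma_{s,k}$, we must also balance its signs.

**Theorem 3.1.** *Let $2s\le m<n$ and $0<\eta<1$, and suppose that*
$$N:=\min\{c,\lfloor nk/(2s+1)\rfloor\}\ge(8\sigma^2+m/s)/\eta.$$
*Then every nonzero $\Phi\in\mathbb R^{m\times n}$ satisfies $A(\Phi)\ge\frac14\,\xi^{(1-\eta)^2(2s/m)^2}$.*

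*Proof.* Assign $2s+1$ pixels to each of the channels $1,\dots,N$ by running cyclically through the pixels. No pixel is used more than $k$ times. The matrices supported on this pattern form a space $E$ of dimension $(2s+1)N$.

Put $w=2s/m$, $D=\lceil2\pi\sigma^2\rceil\le8\sigma^2$ and $M=N+D$. Let $q$ be the largest integer with $2q-1<wN$. Then $q\ge1$ and
$$\frac{2q}{M}\ge\frac{wN-1}{N+D}\ge(1-\eta)w.$$
We impose two sets of conditions on $H\in E$:

1. Every row $y$ of $\Phi H$ satisfies $\hat y(2\pi l/M)=0$ for $|l|<q$.
2. In each of the $N$ channels, the median of the $2s+1$ assigned entries is zero.

These are $m(2q-1)+N<\dim E$ real equations, each given by a continuous odd function of $H$. By the Borsuk–Ulam theorem they have a solution with $\|H\|_F=1$. By the second condition, $H^+,H^-\in\Sigma_{s,k}$.

Let $y$ be a row of $\Phi H$, and put $\psi_2=\psi*\psi$. Then
$$\|\Psi y\|^2\le\|\psi*y\|^2=\sum_{j,j'=1}^Ny(j)y(j')\psi_2(j-j').$$
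If $\psi_2$ is replaced by its $M$-periodization, this sum becomes
$$\frac1M\sum_{-M/2<l\le M/2}\hat\psi(2\pi l/M)^2\,|\hat y(2\pi l/M)|^2\le9\,\xi^{-2(1-\eta)^2w^2}\|y\|^2,$$
by the first condition and (2.1). Completing the square gives $\psi_2(x)\le(2\sigma)^{-1}e^{-x^2/4\sigma^2}$. Hence, by Schur's test, the replacement changes the sum by at most
$$\|y\|^2\sum_{|x|>D}\psi_2(x)\le\sqrt\pi\,e^{-D^2/4\sigma^2}\|y\|^2\le2\xi^{-2}\|y\|^2.$$
Summing over the rows gives $\|\Phi H\Psi\|_F^2\le11\,\xi^{-2(1-\eta)^2w^2}\|\Phi\|^2$. ∎

### 3.2. Sparse spectra in a frequency band

In the remainder of this section we write $P=P_w$. The next lemma says that band-limiting preserves almost a fraction $w$ of the dimension of an evenly spread family of sparse spectra. It resembles the subspace design inequalities of coding theory [11]. The determinant estimate in its proof is the classical argument behind Szegő's prediction theorem [12].

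**Lemma 3.2.** *Let $K\in\mathbb N$ and $0<\epsilon\le1/2$. There is $C=C(K,\epsilon)$ such that the following holds for $0<w\le1$ and $\tau=\exp(-(2/w)^C)$.*

*Let $S_1,\dots,S_n\subset\mathbb Z$ have at most $K$ elements each, with no integer in more than $d$ of them. Let $F_i\subset\mathbb R^{S_i}$ be subspaces. Suppose that a subspace $U\subset\ell_2(\mathbb Z)$ of dimension at most $r$ satisfies $\operatorname{dist}(Pf,U)\le\tau\|f\|$ for all $f\in\bigcup_iF_i$. Then*
$$\sum_i\dim F_i\le\kappa r,\qquad\kappa:=\frac{d}{(1-\epsilon)^2w}.$$
*In particular, $\|Pf\|>\tau\|f\|$ for every nonzero $K$-sparse $f$.*

*Proof.* Put $M=\sum_i\dim F_i$, which we may assume positive. Let $L=\lceil K^2/\epsilon\rceil$, $b_0=1/2$ and $b_{u+1}=(b_u/5)^{1/(\epsilon w)}$. Since $\log(1/b_L)\le(4/(\epsilon w))^L$, we can choose $C$ so that $\tau\le b_L$.

*Choice of a scale.* Let $R_{i,j}$ be the map $f\mapsto f1_{(-\infty,j]}$ on $F_i$. For fixed $i$ there are at most $K$ distinct nonzero maps $R_{i,j}$, with at most $K^2$ nonzero singular values in total. Call $i$ *bad* for an interval if the interval contains one of these values. By averaging, one of the $L$ intervals $(b_{u+1},b_u]$, $0\le u<L$, satisfies
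$$\sum_{i\text{ bad}}\dim F_i\le\epsilon M.$$
Denote this interval by $(a,b]$. Then $\tau\le a\le b/5$ and $a^{\epsilon w}=b/5$.

*Leading positions.* Fix an index $i$ that is not bad, and let $\nu_j$ count the singular values of $R_{i,j}$ above $b$. In passing from $j-1$ to $j$, the operator $R_{i,j}^*R_{i,j}$ grows by a positive semidefinite operator of rank at most one, and only if $j\in S_i$. So $\nu_j$ increases by one at exactly $\dim F_i$ points of $S_i$.

At such a point, $\|R_{i,j-1}f\|\le a\|f\|$ on a subspace of dimension $\dim F_i-\nu_{j-1}$, and $\|R_{i,j}f\|\ge b\|f\|$ on a subspace of dimension $\nu_{j-1}+1$. These subspaces share a unit vector $f$, and it satisfies
$$\|f1_{(-\infty,j)}\|\le a,\qquad|f(j)|\ge b/2.$$

Let $J$ be the set of all points $j$ obtained in this way. Then $N:=|J|\ge(1-\epsilon)M/d$. For each $j\in J$, choose one such $f$ and set $g_j=f1_{[j,\infty)}$. We have
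$$\|g_j\|\le1,\qquad|g_j(j)|\ge b/2,\qquad\operatorname{dist}(Pg_j,U)\le2a.$$

*A determinant.* Let $G$ be the Gram matrix of the $g_j$ for the inner product $\langle g,g'\rangle+a^{-2}\langle Pg,Pg'\rangle$. This inner product has the Fourier weight $t=1+a^{-2}1_{[-\pi w,\pi w]}$.

Apply Gram–Schmidt in decreasing order of $j$. Each resulting vector $g$ is finitely supported, and its first nonzero entry is $g_j(j)$. Jensen's inequality and Jensen's formula give
$$\int t|\hat g|^2d\mu\ge\exp\Big(\int\log t\,d\mu+\int\log|\hat g|^2d\mu\Big)\ge a^{-2w}b^2/4.$$
Thus $\det G\ge(a^{-2w}b^2/4)^N$.

On the other hand, splitting $Pg_j$ into its components in $U$ and $U^\perp$ gives $G=G_0+G_1$. Both summands are positive semidefinite, and
$$\operatorname{tr}G_0\le5N,\qquad\operatorname{tr}G_1\le a^{-2}N,\qquad\operatorname{rank}G_1\le r.$$
Let $\Pi$ project onto the range of $G_1$, and put $B=a\Pi+(I-\Pi)$. Then $\operatorname{tr}(BGB)\le6N$, so $a^{2r}\det G\le\det(BGB)\le6^N$. Comparing the two bounds, we obtain
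$$a^{2r-2wN}\le(24/b^2)^N\le a^{-2\epsilon wN}.$$
Hence $r\ge(1-\epsilon)wN\ge M/\kappa$. The last assertion of the lemma is the case $r=0$. ∎

### 3.3. Coverings

Let $\mathcal H$ be the set of real $n\times c$ matrices with at most $d$ nonzero entries per column and at most $K$ per row. Write $h_i$ for the rows of $H$, and $\varsigma_1(H)\ge\varsigma_2(H)\ge\dots$ for the singular values of $HP$. With $\epsilon,\tau,\kappa$ as in lemma 3.2, put
$$Q=(10nc)^{K+1}/\tau,\qquad\delta=Q^{-2/\epsilon}.$$
Distances between matrices refer to the Frobenius norm.

**Lemma 3.3.** *Let $1\le r\le c$, $\theta>0$ and $H_0\in\mathbb R^{n\times c}$. The set*
$$\{H\in\mathcal H:\ \|H-H_0\|_F\le\theta,\ \varsigma_{r+1}(H)\le\delta\theta/Q\}$$
*can be partitioned into at most $\delta^{-(1+\epsilon)(\kappa+K)r}$ sets of diameter at most $\delta\theta$.*

*Proof.* By scaling we may take $\theta=1$. Put $\gamma=\delta/Q$. We attach three records to each $H$ in the set.

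First, let $B$ be a best approximation of $HP$ of rank at most $r$. Choose $\operatorname{rank}B$ rows of $B$ that span maximal volume, as in [13], and let $I$ be their index set. By Cramer's rule, every row of $B$ is a combination of these rows with coefficients in $[-1,1]$. Hence every $Ph_i$ lies within $(r+1)\gamma$ of such a combination of the vectors $Ph_l$, $l\in I$.

Record $I$ and the vectors $h'_l$, $l\in I$, obtained by rounding the entries of $h_l$ to the nearest multiple of $\gamma$. An entry in a given position has at most $4/\gamma$ rounded values, so there are at most $(2n(5c/\gamma)^K)^r$ such records. The record determines $U=\operatorname{span}\{Ph_l':l\in I\}$, and
$$\operatorname{dist}(Ph_i,U)\le3c^{3/2}\gamma\qquad\text{for all }i.$$

Second, let $S_i=\operatorname{supp}h_i$, and let $P_U$ be the projection onto $U$. Let $F_i$ be spanned by those right singular vectors of $(\mathrm{Id}-P_U)P$, restricted to $\mathbb R^{S_i}$, whose singular values are at most $\tau$. Then
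$$\operatorname{dist}(h_i,F_i)\le3c^{3/2}\gamma/\tau,$$
and lemma 3.2 gives $\sum_i\dim F_i\le\kappa r$. Record the pairs $(i,S_i)$ with $F_i\ne\{0\}$. There are at most $(2n(2c)^K)^{\kappa r}$ possibilities. The first two records determine the space $\mathcal L$ of matrices whose $i$th row lies in $F_i$ for all $i$, and $\dim\mathcal L\le\kappa r$.

Third, the projection of $H$ onto $\mathcal L$ lies in the unit ball around the projection of $H_0$. Record a nearest point of a fixed $\gamma$-net of this ball with at most $(3/\gamma)^{\kappa r}$ points.

Matrices with the same three records have distance at most $2\gamma+6\sqrt n\,c^{3/2}\gamma/\tau\le Q\gamma=\delta$. The total number of records is at most $(Q/\gamma)^{(\kappa+K)r}$, and $Q/\gamma=\delta^{-(1+\epsilon)}$. ∎

### 3.4. Robust recovery with Gaussian masks

At a fixed scale, a large singular value of $HP$ costs about $K+d/w$ parameters in the covering and yields $m$ independent Gaussian variables. We compare these two numbers over many scales.

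**Proposition 3.4.** *Let $0<w,\eta\le1$ and $(1+\eta)(K+d/w)\le m\le n$, and let $\Phi\in\mathbb R^{m\times n}$ be Gaussian. With probability at least $1-(nc)^{-2}$,*
$$\|\Phi HP\|_F\ge\exp\big(-(2/w)^{C}\log^2(nc)\big)\,\|\Phi\|\,\|H\|_F\qquad\text{for all }H\in\mathcal H,$$
*where $C=C(K,\eta)$.*

*Proof.* Choose $\epsilon=\epsilon(\eta)\le1/2$ so that $\frac{1+\eta}{1+\epsilon}-\frac{1+\epsilon}{(1-\epsilon)^2}\ge\epsilon$. Then
$$\frac m{1+\epsilon}-(1+\epsilon)(\kappa+K)\ge\epsilon. \tag{3.1}$$
For $H\in\mathcal H$ with $\|H\|_F=1$ and $t\ge1$, put
$$r_t=\#\{l:\varsigma_l(H)>\delta^t/Q\},\qquad R_t=r_1+\dots+r_t.$$
Some row of $H$ has norm at least $n^{-1/2}$, so lemma 3.2 gives $\varsigma_1(H)\ge\tau/\sqrt n$. Thus $1\le r_t\le c$ for all $t$.

If $R_T>(1+\epsilon)R_{T-3}$ for $T=4,7,\dots,3u+1$, then $(1+\epsilon)^u<(3u+1)c$. Consequently there is $T$ with
$$4\le T\le T_0:=C(\epsilon)\log(2c),\qquad R_T\le(1+\epsilon)R_{T-3}.$$
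For the least such $T$, call $(r_1,\dots,r_T)$ the *profile* of $H$.

Fix a profile and apply lemma 3.3 successively with $\theta=\delta^{t-1}$ and $r=r_t$, for $t=1,\dots,T$. This partitions the matrices with that profile into at most $\delta^{-(1+\epsilon)(\kappa+K)R_T}$ sets of diameter at most $\delta^T$. Choose a representative $H'$ from each set.

By rotation invariance,
$$\|\Phi H'P\|_F^2=\sum_l\varsigma_l(H')^2\|g_l\|^2$$
with independent standard Gaussian vectors $g_l\in\mathbb R^m$. These satisfy $\mathbb P(\|g_l\|\le x)\le x^m$. If $l$ is first counted in $r_t$ and $t\le T-3$, then $\varsigma_l(H')>\delta^{t+1}$, and so
$$\mathbb P\big(\varsigma_l(H')\|g_l\|\le\delta^{T-1}\big)\le\delta^{m(T-2-t)}.$$
This index $l$ contributes exactly $T-2-t$ to $R_{T-3}$. Taking the product over $l$ gives
$$\mathbb P\big(\|\Phi H'P\|_F\le\delta^{T-1}\big)\le\delta^{mR_{T-3}}\le\delta^{mR_T/(1+\epsilon)}.$$

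By (3.1), the probability that this event occurs for some representative of the profile is at most $\delta^{\epsilon R_T}=Q^{-2R_T}$. Profiles with $R_T=R$ are compositions of $R$, so there are at most $2^R$ of them. The union over all profiles therefore has probability at most $4/Q^2$. Markov's inequality also gives $\mathbb P(\|\Phi\|>Q)\le n^2/Q^2$. The sum of these two bounds is at most $(nc)^{-2}$.

Outside these events, every normalized $H\in\mathcal H$ satisfies
$$\|\Phi HP\|_F\ge\delta^{T-1}-\|\Phi\|\delta^T\ge\delta^{T}\|\Phi\|\ge\delta^{T_0}\|\Phi\|,$$
because $\delta\|\Phi\|\le1/2$. Finally, $T_0\log(1/\delta)\le(2/w)^{C(K,\eta)}\log^2(nc)$. ∎

**Theorem 3.5.** *Let $2k<m\le n$ and $0<\eta\le1$, and suppose that*
$$w:=(1+\eta)\frac{2s}{m-2k}\le1.$$
*With probability at least $1-(nc)^{-2}$, a Gaussian $\Phi\in\mathbb R^{m\times n}$ satisfies*
$$A(\Phi)\le\xi^{w^2}\exp\big((m/s)^{C(k,\eta)}\log^2(nc)\big).$$

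*Proof.* Differences of elements of $\Sigma_{s,k}$ lie in $\mathcal H$ with $d=2s$ and $K=2k$. Since $d/w\ge1$,
$$m=K+(1+\eta)\frac dw\ge\Big(1+\frac{\eta}{K+1}\Big)\Big(K+\frac dw\Big).$$
Now combine proposition 3.4 with (2.2), and use $2\le2/w\le m/s$. ∎

**Corollary 3.6.** *Fix $k$ and let $\sigma,m\to\infty$. Suppose that*
$$\liminf\frac ms>2,\qquad\frac ms+\log(nc)=\sigma^{o(1)},\qquad\frac{\min\{c,n/s\}}{\sigma^2}\to\infty.$$
*Then*
$$\inf_{\Phi}A(\Phi)=\xi^{(1+o(1))(2s/m)^2},$$
*and a Gaussian matrix attains this rate with probability tending to one.*

*Proof.* For every sufficiently small fixed $\eta$, theorems 3.1 and 3.5 eventually apply. We have $(2s/m)^2\log\xi=\sigma^{2-o(1)}$, whereas the logarithms of the remaining factors are $\sigma^{o(1)}$. Let $\eta\to0$. ∎

**Remark 3.7.** The proof of proposition 3.4 uses only the measure of the band. Hence theorem 3.5 holds for every even summable peak shape with $\hat\psi\ge0$, if $\xi^{w^2}$ is replaced by $1/\lambda$, where $\hat\psi\ge\lambda$ on a symmetric set of $\mu$-measure $w$. A quantile of the spectrum of the dictionary thus takes the place of its minimum.

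**Remark 3.8.** Suppose that the bound $s$ is imposed on the nonzero gradient entries of each channel instead. The map $Dz=(z_1,\nabla z)$ satisfies $\|z\|/(2n)\le\|Dz\|\le3\|z\|$. For a difference $H$ of two such datacubes, $DH$ has $(2s+1)$-sparse columns and $4k$-sparse rows. With masks $GD$, where $G$ is Gaussian, theorem 3.5 therefore holds with $w=(1+\eta)(2s+1)/(m-4k)$, provided $0<w\le1$. Theorem 3.1 applies with $\lfloor s/4\rfloor$ in place of $s$. In the regime of corollary 3.6, with $s\to\infty$, the exponent is again of order $(s/m)^2$.

## 4. The $\ell_1$+TV program

### 4.1. An unstable example

In [1] the program (1.2) is run with Gaussian masks and $\alpha\le\beta$. Its TV term rewards adjacent pixels for having peaks in exactly the same channels. If their peaks interlace, this alignment is almost invisible in the data. The following example uses Gaussian masks to hide the small remaining difference, through a one-sided form of the quotient property [14].

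**Theorem 4.1.** *Let $0<\eta<1$, $s\le m\le n/400$, and*
$$k\ge C\eta^{-2}\log\frac{2m}{\eta s},\qquad c\ge C\big(\sigma^2\eta^{-2}+k^2\sqrt{m/s}\big),$$
*with a sufficiently large absolute constant $C$. There is $\Lambda\in\Sigma_{s,k}$ with $\|\Lambda\|_1=2s$ such that the following holds for Gaussian $\Phi$ with probability at least $1-2e^{-m/2}$. For*
$$Y=\Phi\Lambda\Psi,\qquad\varepsilon=9c\sqrt s\,\|\Phi\|\,\xi^{-(1-\eta)^2},$$
*and all $0\le\alpha\le\beta$ with $\beta>0$, every solution $\Lambda^\diamond$ of (1.2) satisfies $\|\Lambda^\diamond-\Lambda\|_1\ge\|\Lambda\|_1/10$. In particular,*
$$\|\Lambda^\diamond-\Lambda\|_F\ge\frac{\xi^{(1-\eta)^2}}{45(nc)^{3/2}}\cdot\frac{\varepsilon}{\|\Phi\|}.$$

*Proof.* Put $L=\lfloor(c-1)/2\rfloor$ and relabel the channels so that they include $-L,\dots,L$.

*The spectra.* Define
$$h(j)=(-1)^j\,2^{2-2k}\binom{2k-1}{j+k},\qquad-k\le j<k.$$
Each of $h^+,h^-$ has $k$ nonzero entries and total mass one. Moreover, $|\hat h(\omega)|=2|\sin(\omega/2)|^{2k-1}$ and $|\hat h'(\omega)|\le4k|\sin(\omega/2)|^{2k-2}$.

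Let $\zeta=\pi\eta/3$. Let $\chi$ be the even function that equals one on $[0,\pi-2\zeta]$, vanishes on $[\pi-\zeta,\pi]$, and is linear in between. Define $g_0$ by $\hat g_0=\chi\hat h$. The Cauchy–Schwarz inequality and the assumption on $k$ give
$$\|g_0\|_1\le\|\hat g_0\|_\infty+2\|\hat g_0'\|_\infty\lesssim k\eta^{-1}e^{-(k-1)\zeta^2/4},\qquad\text{hence}\qquad\|g_0\|_1\le\tfrac1{120}\sqrt{s/m}.$$

The window $b(j)=\binom{2L}{L+j}/\binom{2L}{L}$ is supported in $[-L,L]$ and satisfies
$$1-j^2/L\le b(j)\le1,\qquad0\le\hat b(\omega)\le c\,\cos^{2L}(\omega/2).$$
Using pointwise products, put $f=b(h-g_0)$ and $g=h-f=(1-b)h+bg_0$. By the assumption on $c$,
$$\|g\|_1\le2k^2/L+\|g_0\|_1\le\tfrac1{60}\sqrt{s/m}. \tag{4.1}$$

The function $\hat f$ is the convolution of $\hat b$ with $(1-\chi)\hat h$. For $|\omega|\le(1-\eta)\pi$ this gives $|\hat f(\omega)|\le2c\,e^{-L\zeta^2/4}\le2c/\xi$, since $L\ge18\sigma^2/\eta^2$. For the other frequencies we use $|\hat f|\le\|f\|_1\le3$. By (2.1),
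$$\|\Psi f\|\le\|\hat\psi\hat f\|_\infty\le9c\,\xi^{-(1-\eta)^2}. \tag{4.2}$$

*The datacube.* Choose $s$ disjoint pairs of adjacent pixels. Let $x$ and $x'$ be the indicator vectors of their first and second members. Put
$$\Lambda=x(h^+)^T+x'(h^-)^T,\qquad\Lambda^0=(x+x')(h^-)^T.$$
Then $\Lambda\in\Sigma_{s,k}$, and both matrices have $\ell_1$-norm $2s$. Their TV terms are $\|x\|_{TV}+\|x'\|_{TV}$ and $\|x+x'\|_{TV}$. Writing $\mathcal J$ for the objective of (1.2), we obtain
$$\mathcal J(\Lambda^0)\le\mathcal J(\Lambda)-2\beta s.$$

*The correction.* Let $\phi_i$ be the columns of $\Phi$. Symmetrization, contraction and Gaussian concentration [15] show that, with probability at least $1-e^{-n/200}$,
$$\inf_{\|z\|=1}\frac1n\sum_i\langle\phi_i,z\rangle^+\ge\frac1{\sqrt{2\pi}}-2\sqrt{\frac mn}-\frac1{10}\ge\frac16.$$
On this event the convex hull of the $\phi_i$ contains the ball of radius $1/6$ about the origin. Also, $\|\Phi x\|\le2\sqrt{sm}$ with probability at least $1-e^{-m/2}$. On both events there is $u\ge0$ with $\Phi u=-\Phi x$ and $\|u\|_1\le12\sqrt{sm}$.

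The matrix
$$\Lambda^1=\Lambda^0+x(g^+)^T+u(g^-)^T$$
is nonnegative and satisfies $\Phi(\Lambda^1-\Lambda)=-\Phi xf^T$. By (4.2) it is feasible for (1.2). Since $\mathcal J$ is a seminorm with $\mathcal J\le5\beta\|\cdot\|_1$, inequality (4.1) gives
$$\mathcal J(\Lambda^\diamond)\le\mathcal J(\Lambda^1)\le\mathcal J(\Lambda)-2\beta s+60\beta\sqrt{sm}\,\|g\|_1\le\mathcal J(\Lambda)-\beta s.$$
Hence $\|\Lambda^\diamond-\Lambda\|_1\ge s/5$. The last assertion follows from $\|\cdot\|_1\le\sqrt{nc}\,\|\cdot\|_F$. ∎

### 4.2. One all-ones mask

The example needs a nonnegative vector $x+u\ne0$ in the kernel of $\Phi$. A mask that measures the sum of all spectra excludes this. The use of such a row for nonnegative sparse vectors is well known [16, 17]. We combine it with smoothing along the mass axis and with a product certificate of the kind used in [7].

We use the following standard fact [18, theorems 6.13 and 9.2]. For Gaussian $G\in\mathbb R^{m\times n}$ with $m\le n$, with probability at least $1-Ce^{-m/C}$, we have $\|G\|\le3\sqrt n$ and
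$$\|z_S\|_1\le\rho\|z_{S^c}\|_1+C\|Gz\|\qquad\text{for all }z\text{ and all }|S|\le p:=\frac{m}{C\log(en)}. \tag{4.3}$$
Here $\rho<1$ is an absolute constant.

**Theorem 4.2.** *There is an absolute constant $C_0$ with the following property. Let $3\le m\le n$ and suppose that $w:=C_0ks\log^2(nc)/m\le1$. Let $\Phi$ consist of $m$ Gaussian rows and one row of ones. With probability at least $1-C_0e^{-m/C_0}$, all $\Lambda\in\Sigma_{s,k}$ and all $W\in\mathbb R_+^{n\times c}$ satisfy*
$$\|\Phi\|\,\|W-\Lambda\|_F\le(nc)^{C_0k}\,\xi^{w^2}\,\|\Phi(W-\Lambda)\Psi\|_F.$$
*In particular, every feasible point of (1.2) has error at most $2(nc)^{C_0k}\xi^{w^2}\varepsilon/\|\Phi\|$.*

*Proof.* We work on the event above, so that $\|\Phi\|\le4\sqrt n$. If $z\ge0$ outside a set $S$ with $|S|\le p$, then $\|z_{S^c}\|_1\le|\sum_iz_i|+\|z_S\|_1$. Together with (4.3), this gives
$$\|z\|_1\le C\|\Phi z\|. \tag{4.4}$$

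Let $\ell=\lceil2/w\rceil$ and $J=\lceil C_1k\log(nc)\rceil$, with $C_1$ fixed below. Let $v$ be the $J$-fold convolution of the uniform distribution on $\{0,\dots,\ell-1\}$. Then $|\hat v|\le1$, and $|\hat v(\omega)|\le2^{-J}$ for $\pi w\le|\omega|\le\pi$. If $C_0$ is large in terms of $C_1$, then $sJ\ell\le p\le n$.

Put $H=W-\Lambda$. Each column of $H*v$ is nonnegative outside at most $sJ\ell$ pixels, and there are at most $n+c$ nonzero columns. So (4.4) yields
$$\|H*v\|_1\le C\sqrt{n+c}\,\|\Phi H*v\|_F. \tag{4.5}$$

Let $h$ be a row of $H$, and let $S$ be the set of its negative entries, so that $|S|\le k$. Put $\theta=1/(k(n+c))$ and
$$q(j)=\prod_{x\in S}\big(\cos(\theta/2)-\cos(\theta(j-x))\big).$$
On $\{1,\dots,c\}$ the function $q$ is negative exactly on $S$, and $|q|\ge(\theta^2/20)^k$. Hence $\langle h,q\rangle\ge(\theta^2/20)^k\|h\|_1$.

The function $q$ is a combination of exponentials with frequencies $|\omega|\le k\theta$, and the moduli of its coefficients sum to at most $2^k$. At one of these frequencies, therefore, $|\hat h(\omega)|\ge(\theta^2/40)^k\|h\|_1$. Since $v$ is supported in $[0,n]$, we also have $|\hat v(\omega)|\ge\cos1>1/2$ there. Thus
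$$\|h*v\|_1\ge\tfrac12(\theta^2/40)^k\|h\|_1.$$

Summing over the rows, and using (4.5) and (2.2), we obtain
$$\|H\|_F^2\le(nc)^{C_2k}\|\Phi H*v\|_F^2\le(nc)^{C_2k}\Big(\xi^{w^2}\|\Phi\|\|H\|_F\|\Phi H\Psi\|_F+4^{-J}\|\Phi\|^2\|H\|_F^2\Big),$$
where $C_2$ does not depend on $C_1$. Choose $C_1$ so that the last term contributes at most $\|H\|_F^2/2$. Rearranging proves the theorem. ∎

**Remark 4.3.** Both theorems of this section can apply at once. Let $\sigma\to\infty$ with $n,c$ polynomial in $\sigma$, $n\ge400m$, $c\ge\sigma^3$, $m/s\asymp\log^4\sigma$ and $k\asymp(\log\log\sigma)^2$. With Gaussian masks and $\alpha\le\beta$, the program (1.2) amplifies noise by at least $\xi^{1-o(1)}$. With one more mask, the same program amplifies it by $\xi^{o(1)}$.

## 5. Conclusions

For wide peaks and a fixed number of peaks per pixel, corollary 3.6 gives the exact leading exponent $(2s/m)^2$ of the noise amplification in the model of [1]. The condition number of the dictionary is essentially unavoidable when $m$ is close to $2s$. Beyond that point, further masks improve the conditioning of the mass axis, although they act only on the spatial variables.

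Under the size assumption of theorem 3.1, an amplification polynomial in $nc$ requires $m\gtrsim s\sigma/\sqrt{\log(nc)}$. For fixed $k$, theorem 4.2 achieves it with a number of masks of order $s\sigma$, up to logarithmic factors.

The sharp constant is asymptotic. The exponent $C(k,\eta)$ in theorem 3.5 is large, and the theorem gives no improvement at the width $\sigma=0.75$ used in [1]. The decoder that attains the constant is an exhaustive search. It remains open whether an efficient decoder can attain it, and whether $m-2k$ can be replaced by $m$ in theorem 3.5.
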